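# Hearing a Manifold under Strong Noise: The Laplacian Spectrum of Raw Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral embeddings are usually computed from a $k$-nearest-neighbor graph with a small $k$. Their convergence theory requires $k$ to grow with the sample size, and it requires the noise to leave local distances nearly intact. We study the opposite regime, in which high-dimensional Gaussian noise replaces almost every true neighbor by a false one. We prove that the Laplacian of the unweighted graph, built from the raw observations, still converges to a weighted Laplace–Beltrami operator. This holds for every fixed $k\ge2$, although the graph of the clean signals is then disconnected. The noise creates hubs, and the hubs perform the averaging that otherwise needs a large $k$.

We determine the whole lower part of the spectrum. With uniformly vanishing relative error, the $j$-th eigenvalue is $(k-1)(1-e^{-t\mu_j})$, where $\mu_j$ is the $j$-th eigenvalue of the manifold and $t$ is an explicit diffusion time set by the noise. The eigenvectors converge, and Weyl's law recovers the intrinsic dimension from the graph alone. For $N$ observations with isotropic noise in $\mathbb R^p$, convergence in this regime holds if and only if the signal-to-noise ratio is much larger than $(p\log N)^{-1/2}$. At the threshold we compute the limiting eigenvalues and eigenvector overlaps.

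## 1 Introduction

Spectral embedding [4] describes a point cloud by the first eigenvectors of a graph Laplacian. In practice the graph joins each observation to its $k$ nearest neighbors, for a number such as $k=15$. Two obstacles separate this practice from its theory. First, convergence theorems need $k\gg\log N$. Second, they need the observed neighbors to be close to the true ones, which fails when noise is spread over many coordinates. Following [12, 21], consider

$$x_i=s_i+z_i\in\mathbb R^p,\qquad i\in[N],\qquad \mathrm{SNR}_N=\frac{\mathbb E\|s_1-s_2\|^2}{\mathbb E\|z_1-z_2\|^2},\tag{1.1}$$

where the clean signals $s_i$ lie on a $d$-dimensional manifold and the noise has covariance $\Gamma$. The squared distances then fluctuate at the scale $\tau=\|\Gamma\|_{\mathrm F}$.

Wang and Ding [21] showed that, once $\tau$ exceeds the squared clean neighbor distance by a power of $N$, their radius graph on the raw distances isolates a constant fraction of the sample. They therefore denoise first, using a low-dimensional signal subspace. Experiments nevertheless find that spectral methods on the raw nearest-neighbor graph tolerate strong noise [10]. This raises the question of what its Laplacian computes when the neighbors are wrong.

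We show that it computes the heat semigroup of the manifold. Its low eigenvalues satisfy

$$\lambda_j\approx(k-1)\bigl(1-e^{-t\mu_j}\bigr),\qquad t=\tau\sqrt{\frac{3}{4\log n}},\qquad n=\frac{N(\tau\wedge1)^{d/2}}{k},\tag{1.2}$$

whenever $t\to0$. Here $\tau$ may tend to infinity, so the noise in a single squared distance may exceed the squared diameter of the manifold.

### 1.1 Overview of our analysis

Three effects produce (1.2).

The first effect is a change of length scale. To become a neighbor, an observation needs a noise fluctuation of about $\sqrt{2\log n}$ standard deviations. So far into the tail, a clean distance $r$ lowers the probability by the factor $e^{-r^2/2t}$. The noise thus acts as a Gaussian kernel.

The second effect is the appearance of hubs. Part of the fluctuation comes from an unusually short noise vector, which brings its observation closer to all the others. Almost all neighbors therefore belong to a polynomially small fraction of the sample. These hubs have polynomially large degrees even when $k=2$, and matrix concentration applies to them.

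The third effect gives the factor $k-1$. The graph is nearly bipartite between hubs and ordinary vertices. A vector of low energy is close, at an ordinary vertex, to its mean over the $k$ neighbors. The remaining energy is a sample variance of $k$ values.

The main difficulty is that one badly attached set of vertices would create a spurious small eigenvalue. For bounded $k$, a description of the typical vertex is therefore insufficient, and we prove a Poincaré inequality that covers every exceptional vertex.

### 1.2 Related literature

We order earlier results by the strength of the noise.

On clean samples, Calder and García Trillos [7] prove spectral convergence of the $k$-nearest-neighbor Laplacian for $k\gg\log N$. The limit is proportional to $-\rho^{-1}\mathrm{div}(\rho^{1-2/d}\nabla)$, where $\rho$ is the sampling density. Already in the plane, connectivity requires $k$ of order $\log N$ [3]. At bounded degree, Armstrong and Venkatraman [2] obtain convergence on the percolation cluster of a clean radius graph.

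Noise is usually treated as a perturbation. Ding and Ma [11] require $\mathrm{SNR}_N\to\infty$, and Ageev and Aizenbud [1] require displacements below the bandwidth. Suitably normalized Gaussian weights cancel the norms of the noise vectors [13]. In this way Cheng and Landa [8] prove pointwise convergence of a bi-stochastic Laplacian, provided that all inner products between noise vectors are small compared with a power of the bandwidth. In our model this needs $\tau\ll(\log N)^{-1/2}$.

For strong noise, the guarantees of [21] and [14] apply after a projection, under a subspace or a sparsity assumption. With a signal subspace of small dimension, the projection of [21] works at lower signal-to-noise ratios than the raw graph does. The loss of true neighbors in high dimension is studied in [20], and hubs are studied in [15], in both cases as obstacles.

Our first contribution is the spectral convergence of the unmodified graph for $\tau\ll(\log N)^{1/2}$. It allows bounded $k$, needs no signal subspace, and is uniform over a growing number of eigenvalues. Our second contribution is to show that this threshold is sharp and to describe the spectrum at it.

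The starting point is the tail analysis of raw distances in [21, Appendix F]. There the scale $\sqrt6\,\tau$ and an exponential factor in the squared clean distance appear in a proof of failure. We also borrow the lift of vectors to step functions from [21, Appendix C]. The comparison of graph energies with the heat kernel has precedent in [9].

### 1.3 Notation

We write $[N]=\{1,\dots,N\}$ and $x\wedge y=\min\{x,y\}$, and $\bar\Phi$ is the standard normal upper tail. For a probability measure $\pi$, $\pi(f)$ is the mean of $f$. Unmarked norms are Euclidean, operator, or $L^2(P)$ norms, where $P$ is the law of $s_1$.

**Definition 1.1.** A quantity is *negligible* if it is $O(N^{-\nu})$ for every $\nu$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 1.4 Organization

Section 2 recalls the algorithm, and Section 3 states the guarantees. Appendix A describes the graph, Appendix B derives its spectrum, and Appendix C collects general tools.

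## 2 Methodology

We analyze the standard procedure, whose only graph parameter is $k$.

> **Algorithm 1** (Laplacian eigenmaps on the raw observations)
>
> *Input:* $x_1,\dots,x_N$, neighbor count $k$, embedding dimension $J$.
>
> 1. Let $\mathcal N_i$ be the $k$ indices $j\ne i$ with the smallest $\|x_i-x_j\|$.
> 2. Join $i$ and $j$ by an unweighted edge if $j\in\mathcal N_i$ or $i\in\mathcal N_j$.
> 3. Compute the eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_j$ of the Laplacian $L$, defined by $f^\top Lf=\mathcal E(f):=\sum_{\text{edges }\{i,j\}}(f_i-f_j)^2$.
>
> *Output:* the embedding $\Psi_i=\sqrt N\,(v_1(i),\dots,v_J(i))$.

For $j\in\mathcal N_i$ we call $i\to j$ an *arc*, with *tail* $i$, *head* $j$, and *length* $\|s_i-s_j\|$.

## 3 Guarantees for the spectrum and the embedding

### 3.1 Setting and assumptions

**Clean signals.** Let $\mathcal M$ be a compact, smoothly embedded $d$-dimensional manifold without boundary, with $B\ge1$ connected components. The $s_i$ are i.i.d. from a law $P$ with a smooth positive density $\rho$ on $\mathcal M$. The pair $(\mathcal M,P)$ is fixed up to isometries of the ambient space. The quantities $p$, $\Gamma$, and $k$ may depend on $N$. We allow $p=\infty$, with $\mathbb R^\infty=\ell^2$ and $\Gamma$ of finite trace, so $\mathcal M$ need not lie in any finite-dimensional subspace. Let

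$$\mathcal L=-\rho^{-1}\mathrm{div}(\rho\nabla\,\cdot\,)$$

have eigenvalues $0=\mu_1=\dots=\mu_B<\mu_{B+1}\le\cdots$ and eigenfunctions $\phi_j$, orthonormal in $L^2(P)$.

**Noise vectors.** Recall $n$ and $t$ from (1.2).

**Assumption 3.1** (High-dimensional noise). The $z_i$ are i.i.d. $\mathcal N(0,\Gamma)$, independent of the signals, and $\tau^2\ge\|\Gamma\|^2\log^{10}N$.

**Assumption 3.2** (Noise above the clean neighbor scale). For a constant $c>0$, one of the following holds:

1. $k\ge\log^{d+4}N$ and $n\ge N^{c}$;
2. $2\le k<\log^{d+4}N$ and $n\ge N^{0.96}$.

For $\Gamma=\sigma^2I_p$, Assumption 3.1 reads $p\ge\log^{10}N$. For $\tau\le1$, the condition $n\ge N^c$ says that $\tau$ exceeds $(k/N)^{2/d}$ by a power of $N$. These are the conditions on the dimension and on the neighbor scale in the failure result of [21, Appendix F].

**Spectral range.** Our results cover the eigenvalues below

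$$\beta_k=\max\{k-11,\ c_0\},$$

where $c_0\in(0,1]$ is an absolute constant fixed in Appendix A.

### 3.2 Convergence of the spectral embedding

**Theorem 3.3** (The raw graph computes the heat semigroup). *Suppose Assumptions 3.1 and 3.2 hold and $t\to0$. The following limits hold in probability.*

(a) *(Eigenvalues)* $\lambda_B/(kt)\to0$, *and*
$$\max_{B<j\le N}\left|\frac{\lambda_j\wedge\beta_k}{\{(k-1)(1-e^{-t\mu_j})\}\wedge\beta_k}-1\right|\to0 .$$
*In particular, $\lambda_j/\{(k-1)t\}\to\mu_j$ for every fixed $j$.*

(b) *(Embedding) If $J$ is fixed and $\mu_J<\mu_{J+1}$, there are orthogonal matrices $O_N$ with*
$$\frac1N\sum_{i=1}^N\bigl\|O_N\Psi_i-(\phi_1(s_i),\dots,\phi_J(s_i))\bigr\|^2\to0 .$$

Part (a) determines order $t^{-d/2}$ eigenvalues at once. With $J=B$, part (b) recovers the indicators of the components. The limit $\mathcal L$ differs from the clean limit of [7], because the length of an arc is now set by the noise and no longer adapts to the density.

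**Corollary 3.4** (Weyl's law). *In the setting of Theorem 3.3, let $F_N(y)=\#\{j:\lambda_j\le(k-1)(1-e^{-y})\}$. Fix $y>0$ with $\limsup(k-1)(1-e^{-y})/\beta_k<1$, and let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. Then, in probability,*

$$t^{d/2}F_N(y)\to\frac{\omega_d\,\mathrm{vol}(\mathcal M)}{(2\pi)^d}\,y^{d/2},\qquad 2\log_2\frac{F_N(y)}{F_N(y/2)}\to d .$$

**Remark 3.5** (The neighbors are wrong). Under the same assumptions, the fraction of arcs that also belong to the clean nearest-neighbor graph tends to zero in probability (Appendix B.4).

### 3.3 The threshold

Define the Markov kernel

$$K^t_s(\mathrm ds')=\frac{e^{-\|s-s'\|^2/2t}\,P(\mathrm ds')}{\int e^{-\|s-y\|^2/2t}\,P(\mathrm dy)},\qquad K_s^\infty=P .$$

For $t_0\in(0,\infty]$, let $\nu=\int K^{t_0}_sP(\mathrm ds)$. The operator $\psi\mapsto K_s^{t_0}(\psi)$ from $L^2(\nu)$ to $L^2(P)$ is compact. Denote its singular values by $1=\varsigma_1\ge\varsigma_2\ge\cdots$, its right singular functions by $\psi_j$, and its left ones by $\varphi_j$. Since the kernel is strictly positive, $\varsigma_2<1$.

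**Theorem 3.6** (Spectrum at and beyond the threshold). *Suppose Assumptions 3.1 and 3.2 hold and $t\to t_0\in(0,\infty]$. Fix $j$.*

(a) $\lambda_j\wedge\beta_k=\{(k-1)(1-\varsigma_j^2)\}\wedge\beta_k+o_{\mathbb P}(k)$.

(b) *If $\varsigma_j$ is simple and $\limsup(k-1)(1-\varsigma_j^2)/\beta_k<1$, then*
$$\Bigl(N^{-1/2}\sum_iv_j(i)\varphi_j(s_i)\Bigr)^2=\frac{k\varsigma_j^2}{1+(k-1)\varsigma_j^2}+o_{\mathbb P}(1).$$

**Corollary 3.7** (Sharp threshold). *Under Assumptions 3.1 and 3.2, there are numbers $c_N>0$ with $c_N\lambda_j\to\mu_j$ in probability for every $j$ if and only if $\tau=o(\sqrt{\log N})$. For isotropic noise this condition is*

$$\mathrm{SNR}_N\gg(p\log N)^{-1/2}.$$

**Remark 3.8** (Scope). We give no rate of convergence, and the numbers $0.96$, $11$, and $d+4$ are not optimized. Non-Gaussian noise, and bounded $k$ with $n<N^{0.96}$, remain open.

## Appendix A. Proofs in Section 3: the structure of the graph

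Passing to subsequences, we assume that $t$ converges in $[0,\infty]$ and that one case of Assumption 3.2 holds throughout. Put

$$\Lambda=\log N,\quad a=\sqrt{2\log n},\quad h=\sqrt{t\wedge1},\quad\theta=1-\frac1k,\quad\kappa(s,s')=\frac{\|s-s'\|^2}{2t}.$$

Define $b$ by $Nh^d\bar\Phi(b)=k$. Since $Nh^d=kn^{1+o(1)}$, we have $b\sim a\asymp\sqrt\Lambda$. The volume growth of $\mathcal M$ gives, for $m\ge0$,

$$\zeta(s):=h^{-d}\!\int e^{-\kappa(s,s')}P(\mathrm ds')\asymp1,\qquad h^{-d}\!\int_{\|s-s'\|\ge mh}e^{-\kappa(s,s')/2}P(\mathrm ds')\le Ce^{-cm^2}.\tag{A.1}$$

**Conventions.** Fix a small $\varepsilon>0$, put $m_0=\log(1/\varepsilon)$, and fix $\eta\le\varepsilon$ sufficiently small in terms of $\varepsilon$. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\varepsilon$ or $\eta$. The symbol $o(1)$ refers to $N\to\infty$ with both fixed.

We drop negligible additive errors, and conditional estimates are asserted outside a negligible set of conditioning values. This is harmless, because we compare with quantities of size at least $N^{-C}$ and take polynomially many unions.

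### A.1 Ranks and hubs

A *point* is a pair $\chi=(s,z)$. The sample points are $\chi_i$, and $\chi,\chi',\chi''$ denote fresh independent copies. Write

$$u(\chi)=\frac{\mathrm{Tr}\,\Gamma-\|z\|^2}{\sqrt2\,\tau},\qquad w(\chi,\chi')=\frac{\langle z,z'\rangle}{\tau},\qquad \xi=\frac{u(\chi')+\sqrt2\,w(\chi,\chi')}{\sqrt3}.$$

The nearest neighbors of $\chi$ are the points with the largest score

$$Y(\chi,\chi')=\frac{\|z\|^2+\mathrm{Tr}\,\Gamma-\|s+z-s'-z'\|^2}{\sqrt6\,\tau}=\xi-\frac{\kappa}{a}-\frac{2\langle s-s',z-z'\rangle}{\sqrt6\,\tau},$$

where $\kappa=\kappa(s,s')$. Given the signals, the last term is Gaussian with variance at most $4\Lambda^{-5}\kappa/a$. It is therefore at most $\Lambda^{-3/2}(1+\kappa/a)$ in absolute value w.o.p., and

$$Y=\xi-\{(1+o(1))\kappa+o(1)\}/a .\tag{A.2}$$

The *rank* of $\chi'$ for $\chi$ is

$$R(\chi,\chi')=\frac Nk\,\mathbb P\{Y(\chi,\chi'')\ge Y(\chi,\chi')\mid\chi,\chi'\}.$$

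Given $\chi$, the ranks of independent points are i.i.d. uniform on $[0,N/k]$. We call $\chi'$ a *candidate* of $\chi$, and write $\chi\rightsquigarrow\chi'$, if $R(\chi,\chi')\le\Lambda^2$. W.o.p. a point has between $k$ and $2k\Lambda^2$ candidates in the sample, so its neighbors are candidates.

A point is *low* if $u<a/3$, *high* if $a/3\le u\le1.1a$, and *extreme* otherwise. It is a *hub* if $|u/a-1/\sqrt3|\le\eta$. Let $H\subset[N]$ index the hubs. For a high point $\chi_j$, with $u_j=u(\chi_j)$, put

$$q_j=\bar\Phi\Bigl(\frac{\sqrt3\,b-u_j}{\sqrt2}\Bigr)\ge n^{-0.979},\qquad\alpha_j=\frac{\sqrt3}2\Bigl(\sqrt3-\frac{u_j}a\Bigr)\in[0.54,1.22],$$

and $q_I=\prod_{j\in I}q_j$. For hubs, $q_j=n^{-2/3+O(\eta)}$ and $\alpha_j=1+O(\eta)$.

**Lemma A.1** (Ranks). *In (b) and (e), condition on $s$ and on high points $\chi_j$, $j\in I$, with $1\le|I|\le2$.*

(a) *Given $\chi$ and $s'$, for $1\le r\le\Lambda^2$, we have $\mathbb P\{R(\chi,\chi')\le r\}\le Cr^2e^{-\kappa/2}k/(Nh^d)$.*

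(b) *The probability that $R(\chi,\chi_j)\le r$ for all $j\in I$ equals*
$$(1+o(1))\prod_{j\in I}q_j\bigl(re^{-\kappa(s,s_j)}/\zeta(s)\bigr)^{\alpha_j}$$
*when $r$, $1/r$, and the $\kappa(s,s_j)$ are bounded. For $1\le r\le\Lambda^2$ it is always at most $C\prod_jq_jr^2e^{-\kappa(s,s_j)/2}$.*

(c) *W.o.p., $\chi\rightsquigarrow\chi'$ implies $\xi\ge(1-o(1))a$ and $\|s-s'\|\le Ch\Lambda^{3/4}$. A ball of this radius has mass at most $kn^{1+o(1)}/N$.*

(d) *Given $\chi$, its expected number of non-hub candidates in the sample is at most $kn^{-\eta^2}$. If $u(\chi)\le a/10$, the expected number of $l$ with $\chi_l\rightsquigarrow\chi$ is at most $kn^{-0.3}$.*

(e) $\mathbb P\{u(\chi)>a/10,\ \chi\rightsquigarrow\chi_j\text{ for all }j\in I\}\le n^{-1/200}q_I$.

*Proof.* For $y\asymp a$, Mills' ratio gives $\bar\Phi(y+x)=\bar\Phi(y)e^{-(1+o(1))xy}$ when $x=o(a)$, and $\bar\Phi(y+x)\le\bar\Phi(y)e^{-xy}$ when $x\ge0$.

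Let $|v|\le3\log\Lambda$. By (A.2) and Lemma C.1(a), $\mathbb P\{Y\ge b-v/a\mid\chi,s'\}$ equals $\bar\Phi(b)e^{v-\kappa+o(1+|v|)}$ for bounded $\kappa$. It is at most $\bar\Phi(b)e^{v-\kappa/2+o(1+|v|)}$ for all $\kappa$. Integrating over $s'$ with (A.1) shows that the score $b-v/a$ has rank $\zeta(s)e^{v+o(1+|v|)}$. Hence, for $\Lambda^{-2}\le r\le\Lambda^2$, the event $\{R\le r\}$ lies between two events of the form

$$\xi\ge b+\frac{(1+o(1))\kappa-\log(r/\zeta(s))+o(1+|\log r|)}{a}.\tag{A.3}$$

This gives (a), and also (c), since $\xi\le\Lambda$ w.o.p. Solving (A.3) for $w$ and applying Lemma C.1 and Mills' ratio gives (b).

For (d), note that $U^2+(\sqrt3-U)^2/2=1+\frac32(U-1/\sqrt3)^2$. If $\xi\ge(1-o(1))a$ and $\chi'$ is not a hub, then $(u(\chi'),w)/a$ lies in one of two convex sets at squared distance $1+\frac32\eta^2-o(1)$ from the origin. Each lies in a half-plane at that distance, so Lemma C.1(a) gives

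$$\mathbb P\{\xi\ge(1-o(1))a,\ \chi'\text{ is not a hub}\mid\chi\}\le n^{-1-3\eta^2/2+o(1)}.\tag{A.4}$$

Signals and noise are independent, so (c) gives the first claim. If $u(\chi)\le a/10$, then $\chi_l\rightsquigarrow\chi$ requires $w\ge(\sqrt3-0.1-o(1))a/\sqrt2$. This has probability at most $n^{-1.33}$, which gives the second claim.

In (e), the vector $(u(\chi),(w(\chi,\chi_j))_j)$ lies in an orthant. Apply Lemma C.1(a) in the direction of its corner, which gives the bound $n^{-1/100+o(1)}q_I$. ∎

### A.2 Cells and hub weights

Partition $\mathcal M$ into deterministic *cells* $Q$ of diameter at most $\eta h$ and mass $P(Q)\asymp(\eta h)^d$, and choose $s_Q\in Q$. W.o.p. each cell contains $(1+o(1))N_Q$ signals, where $N_Q=NP(Q)$. Two cells are *near* if $\|s_Q-s_{Q'}\|\le m_0h$. Let $H_Q$ be the set of hubs in cells near $Q$, and let $K_Q$ be $K^t_{s_Q}$ conditioned on the union of these cells.

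By Lemma C.1(a) and (A.4), $\mathbb E[q_j\mathbf 1\{j\in H\}]=(1+o(1))\bar\Phi(b)$. Hubs have $q_j\le n^{-1/2}$. So, by Bernstein's inequality, w.o.p. the weights $q_j$ of the hubs in each cell $Q$ sum to $(1+o(1))kh^{-d}P(Q)$.

Split each cell into sets $\mathcal M_j$, one for each of its hubs, with masses proportional to $q_j$. Define

$$\pi_Q(j)=K_Q(\mathcal M_j),\qquad\nu_j=\sum_QP(Q)\pi_Q(j),\qquad D_j=Nh^dq_j ,$$

the last for every high $j$. Then $\pi_Q$ is a probability vector on $H_Q$. By (A.1) and the choice of $\eta$, for $s\in Q$ and $j\in H_Q$,

$$k\pi_Q(j)=(1+O(\varepsilon))\,\frac{q_je^{-\kappa(s,s_j)}}{\zeta(s)},\qquad kN\nu_j\asymp D_j,\qquad N_Q\pi_Q(j)\ge n^{1/4}.\tag{A.5}$$

### A.3 Two lemmas for small $k$

In this subsection case 2 holds, so $k=n^{o(1)}$ and $N\le n^{1.042}$. With probability tending to one no sample point is extreme, since $Nn^{-1.21}\to0$.

Fix a cell $Q$ and a set $I\subset[N]$ with $|I|\le2$, and condition on high points $\chi_j$, $j\in I$. A point $\chi$ is *active* if $s\in Q$ and $\chi\rightsquigarrow\chi_j$ for all $j\in I$. A *rule* is a function $F(\chi)\in[0,1]$ of a point and of the sample that vanishes unless $\chi$ is active. It may depend on the sample outside $I$ only through

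- the non-extreme candidates of $\chi$ (*out-links*), and
- when $u(\chi)\le a/10$, the points $\chi_l$ with $\chi_l\rightsquigarrow\chi$ (*in-links*).

**Lemma A.2** (Concentration). *W.o.p., each of the following is within $n^{0.995}q_I$ of its conditional mean:*

(a) $Z=\sum_{i\notin I}F(\chi_i)$, *if $|I|\le1$, where $F(\chi_i)$ uses the sample without $\chi_i$;*

(b) $Z=N\,\mathbb E_\chi F(\chi)$, *if $F$ uses no in-links.*

*Proof.* Let $\Delta_l$ be the absolute change of $Z$ when $\chi_l$ is resampled. In (a), only the term $l$ and the active terms linked to the old or the new $\chi_l$ can change.

An out-link to a non-extreme point requires $w\ge(\sqrt3-1.1-o(1))a/\sqrt2$, which has probability at most $n^{-0.199}$. By Lemma C.1 and Chernoff's bound, w.o.p. at most $\Lambda^2+n^{0.81}q_I$ active points have an out-link to a given point. At most $2k\Lambda^2$ points have an in-link from it. Since $q_I\ge n^{-0.979}$, we get $\max_l\Delta_l\le n^{0.98}q_I$.

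W.o.p. there are at most $n^{1+o(1)}q_I$ active points, both in the sample and among the resampled points. By Lemma A.1(d) and the bound on the number of candidates, each is linked to $n^{o(1)}$ points of either kind. So $\sum_l\Delta_l\le n^{1+o(1)}q_I$, and $\sum_l\Delta_l^2\le n^{1.98+o(1)}q_I^2$ w.o.p.

Since $0\le Z\le N$, Lemma C.2 and Markov's inequality with arbitrarily high moments prove (a). For (b), replace numbers of active points by $N$ times their probability. The term $\Lambda^2$ and the term $l$ are then absent, and the same bounds follow. ∎

A vertex is *trapped* if all its $k$ out-neighbors are low.

**Lemma A.3** (Arcs with low heads). *With probability tending to one:*

(a) *every vertex has at most $11$ low out-neighbors;*

(b) *every vertex has fewer than $30$ trapped in-neighbors;*

(c) *every trapped vertex has a directed path of at most $30$ arcs to a vertex that is not trapped.*

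*Proof.* *Step 1: a first-moment bound.* Consider a connected pattern of at most $60$ arcs with low heads. Let it have $v$ vertices, $g$ distinct heads, and $e$ undirected edges. Put $\omega=(\sqrt3-1/3)/\sqrt2$, so that $\omega^2>0.978$. By Lemma A.1(c), an edge with a head $j$ satisfies

$$w-\omega a\ge(a/3-u_j)/\sqrt2-o(a).$$

Every head has an edge, every edge has at most two heads, and $\omega/(2\sqrt2)>1/3$. Therefore

$$\tfrac13\sum_{\text{heads}}u_j+\omega\sum_{\text{edges}}w\ \ge\ (g/9+\omega^2e-o(1))\,a .$$

By Lemma C.1(a), this has probability at most $n^{-g/9-\omega^2e+o(1)}$. By Lemma A.1(c), the expected number of $v$-tuples whose signals are close enough is at most $Nn^{v-1+o(1)}$. So, with probability tending to one, every such pattern with

$$0.05+v-0.978e-g/9<0$$

is absent. This covers three kinds of patterns.

- A star with $v=13$ and $e=g=12$.
- A pattern with $e\ge30$ in which every non-head has two out-arcs. Here $2(v-g)\le e$ and $v\le e+1$, so $v-g/9\le\frac89+\frac{17}{18}e$.
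- A pattern with $g=v$ and $3\le v\le e$.

*Step 2: the three claims.* The first kind gives (a). If a vertex had $30$ trapped in-neighbors, their arcs to it and one more arc from each would form the second kind. This gives (b).

For (c), keep two out-arcs at each trapped vertex and explore from the given vertex. If the first $30$ vertices reached are all trapped, their arcs form the second kind. If fewer than $30$ are reachable and all are trapped, a terminal strongly connected class forms the third kind. ∎

### A.4 The neighbors of a fresh point

For $s\in Q$, take the $k$ hub candidates of $\chi$ with the smallest ranks, or all of them if there are fewer. Let $A(\chi)$ consist of those that lie in $H_Q$ and, in case 1, also have rank at most $1-\varepsilon$. This set depends on the sample only through the hubs. Write $(k)_1=k$ and $(k)_2=k(k-1)$.

**Lemma A.4.** *W.o.p., for all cells $Q$ and all $I\subset H_Q$ with $|I|\in\{1,2\}$,*

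$$\mathbb P_\chi\{s\in Q,\ I\subset A(\chi)\mid\chi\text{ is not a hub}\}=(1+O(\varepsilon))\,P(Q)\,(k)_{|I|}\prod_{j\in I}\pi_Q(j).$$

*Proof.* By Lemma A.1(e), the conditioning may be dropped. In case 1, fewer than $k$ sample points have rank at most $1-\varepsilon$ w.o.p. The claim then follows from Lemma A.1(b) and (A.5), because $k\to\infty$.

In case 2, Lemma A.2(b) lets us average over the sample outside $I$. By Lemma A.1(d), we may then replace $\{I\subset A(\chi)\}$ by the event that $I$ lies among the $k$ nearest sample points of $\chi$. This event is $\{\max_{j\in I}R(\chi,\chi_j)<T\}$, where $T$ is the $(k+1-|I|)$-th smallest rank outside $I$.

The variable $T$ is a uniform order statistic, independent of $\chi$ and of the $\chi_j$, $j\in I$. It satisfies

$$\mathbb ET^{|I|}=(1+o(1))\,(k)_{|I|}\,k^{-|I|},\qquad\mathbb P\{T>r\}\le Ce^{-cr}.\tag{A.6}$$

Apply Lemma A.1(b) with $r=T$. Choose $r_0=r_0(\varepsilon)$ so large that $T\notin[1/r_0,r_0]$ contributes a fraction $O(\varepsilon)$, using monotonicity below and the upper bound above. Then choose $\eta$ so small that replacing each $\alpha_j$ by $1$ costs a factor $1+O(\varepsilon)$ on $[1/r_0,r_0]$. Now (A.5) and (A.6) give the claim. ∎

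The same order statistic and Lemma A.1(a) give, in both cases and for measurable $E\subset\mathcal M$,

$$\mathbb E\bigl[\#\{j\in\mathcal N_i:s_j\in E\}\mid\chi_i\bigr]\le Ckh^{-d}\int_Ee^{-\kappa(s_i,s')/2}P(\mathrm ds').\tag{A.7}$$

### A.5 The bipartite skeleton

Write $A_i=A(\chi_i)$ for $i\notin H$. Given $G\subset[N]\setminus H$, let $G_Q=\{i\in G:s_i\in Q\}$. The *skeleton* consists of the pairs $i\to j$ with $i\in G$ and $j\in A_i$. Let $\mathcal E'$ be the energy of the edges outside the skeleton.

**Proposition A.5** (Skeleton). *With probability tending to one, there is a set $G\subset[N]\setminus H$ such that the following hold for all cells $Q$ and all $f\in\mathbb R^N$.*

(a) *For $i\in G$, $A_i\subset\mathcal N_i$ and $|A_i|\ge(1-\sqrt\varepsilon)k$. Each $j\in H_Q$ lies in $(1+O(\sqrt\varepsilon))\,kN_Q\pi_Q(j)$ of the sets $A_i$, $i\in G_Q$.*

(b) $\displaystyle\sum_{i\in G_Q}\Bigl(\sum_{j\in A_i}f_j\Bigr)^2=k^2N_Q\bigl\{(1+O(\sqrt\varepsilon))\,\pi_Q(f^2)-\theta\,\mathrm{Var}_{\pi_Q}f\bigr\}$.

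(c) *For every $m\ge1$, at most $CkN_Q(e^{-cm^2}+\Lambda^{-d-2})$ arcs with tail in $Q$ are longer than $mh$. No arc is longer than $Ch\Lambda^{3/4}$.*

(d) $\displaystyle\beta_k\sum_{i\notin G}f_i^2\le(1+C\varepsilon^{1/4})\,\mathcal E'(f)+C\varepsilon^{1/4}kN\sum_{j\in H}\nu_jf_j^2$.

**Idea of the proof.** Given the hubs, the sets $A_i$ are independent, which yields (a) and (b). For (d), we connect every vertex outside $G$ to the hubs by short paths that use only a small fraction of the arcs into each hub.

*Proof.* *Step 1: all non-hubs.* Condition on $H$ and on the hub points. The other $(1-o(1))N$ points are i.i.d. Lemma A.4, (A.5), and Chernoff's bound give the count in (a) for $G=[N]\setminus H$.

For (b), let $\Pi=\mathrm{diag}(\pi_Q)$ and

$$X_i=\frac{\mathbf 1\{s_i\in Q\}}{k^2N_Q}\,\Pi^{-1/2}\mathbf 1_{A_i}\mathbf 1_{A_i}^\top\Pi^{-1/2}.$$

Then $\|X_i\|\le n^{-1/4}$ by (A.5). By Lemma A.4 and $\max_j\pi_Q(j)\to0$, the quadratic form of $\sum_i\mathbb EX_i$ at $\Pi^{1/2}f$ is

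$$k^{-1}\pi_Q(f^2)+\theta\,\pi_Q(f)^2+O(\varepsilon)\pi_Q(f^2).$$

Lemma C.3 gives (b) for $G=[N]\setminus H$. Finally, (A.5) gives

$$\sum_{j\in H}f_j^2\le n^{-1/4}N\sum_{j\in H}\nu_jf_j^2 .\tag{A.8}$$

The last claim of (c) is Lemma A.1(c).

*Step 2: case 1.* Take $G=[N]\setminus H$, so that (A.8) gives (d). Given $\chi_i$, apply Chernoff's bound with Lemma A.1(a),(d) and (A.1).

W.o.p., between $(1-2\varepsilon)k$ and $k$ points have rank at most $1-\varepsilon$, and at most $C\varepsilon k$ of them lie outside $H_Q$. This completes (a). Also, at least $k$ points have rank at most $2$, and at most $Cke^{-cm^2}+\Lambda^2$ of them are farther than $mh$. This gives (c), since $k\ge\Lambda^{d+4}$. From now on case 2 holds.

*Step 3: counts in case 2.* Call $i$ *regular* if $u_i\le a/10$, it is not a candidate of any sample point, and all its candidates are hubs. Call it *regular apart from $j$* if $j$ is exempt from the last requirement. We claim that, for every high $j$,

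$$\#\{i:\chi_i\rightsquigarrow\chi_j,\ i\text{ is not regular apart from }j\}\le n^{-\eta^2/2}D_j,\qquad\deg^{\rm in}(j)\ge cD_j,\tag{A.9}$$

and that $\deg^{\rm in}(j)\le(1+O(\varepsilon))kN\nu_j$ for every hub $j$.

The conditional means given $\chi_j$ obey these bounds, with $n^{-\eta^2+o(1)}$ in the first. For the first, use Lemma A.1(b),(d),(e). The remaining possibility, that $\chi_j\rightsquigarrow\chi_i$ and $u_i\le a/10$, has probability at most $n^{-1.33}\le n^{-0.3}q_j$. For the in-degrees, use Lemma A.1(b) with $r=T$ as in Lemma A.4. By (A.1), the cells that are not near the cell of $j$ contribute $O(\varepsilon D_j)$.

Once extreme candidates are ignored, each count is a sum of rules over $n^{o(1)}$ cells. Ignoring them changes the mean by at most $n^{-\eta^2+o(1)}D_j$, and with probability tending to one it changes no count. Lemma A.2(a) now proves the claims.

The same argument with $I=\emptyset$ proves (c). Here the rule is the fraction of out-arcs longer than $mh$, and (A.7) bounds its mean.

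*Step 4: the set $G$.* Let $G$ consist of the regular $i$ with $|A_i|\ge(1-\sqrt\varepsilon)k$. For regular $i$ we have $A_i\subset\mathcal N_i$. Summing Lemma A.4 over pairs gives

$$\mathbb E\bigl[\mathbf 1\{s_i\in Q,\ j\in A_i\}(k-|A_i|)\mid\text{hubs}\bigr]=O(\varepsilon)\,k^2P(Q)\pi_Q(j).$$

By Markov's inequality, Chernoff's bound, and (A.9), passing from $[N]\setminus H$ to $G$ removes $O(\sqrt\varepsilon)kN_Q\pi_Q(j)$ of the sets $A_i\ni j$ with $s_i\in Q$. So (a) survives. So does (b), because $(\sum_{A_i}f_j)^2\le k\sum_{A_i}f_j^2$. By Step 3, each hub $j$ receives at most $C\sqrt\varepsilon\,kN\nu_j$ arcs outside the skeleton.

*Step 5: vertices that are not trapped.* Let $H'$ be the set of high non-hubs. Let $W$ be the set of low vertices outside $G$ that are not trapped. By (A.9), each $j\in H'$ has at least $cD_j$ in-neighbors that are regular apart from $j$, and they all lie in $W$. Averaging $f_j^2\le2(f_j-f_i)^2+2f_i^2$ over them gives

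$$\sum_{j\in H'}D_jf_j^2\le C\mathcal E'(f)+Ck\sum_{i\in W}f_i^2.\tag{A.10}$$

For $i\in W$ with at most one non-hub out-neighbor, let $C_i=\mathcal N_i\cap H$. For the other $i\in W$, let $C_i$ be the set of all high out-neighbors. By Lemma A.3(a), $|C_i|\ge k_*:=\max\{1,k-11\}$. By (A.9), a vertex $j\in H'$ lies in at most $n^{-\eta^2/2}D_j$ of these sets.

The edges $\{i,j\}$ with $i\in W$ and $j\in C_i$ are distinct and lie outside the skeleton. Summing $f_i^2\le(1+\varepsilon^{1/4})(f_i-f_j)^2+2\varepsilon^{-1/4}f_j^2$ over them gives

$$k_*\sum_{W}f_i^2\le(1+\varepsilon^{1/4})\mathcal E'(f)+C\varepsilon^{1/4}kN\sum_H\nu_jf_j^2+2\varepsilon^{-1/4}n^{-\eta^2/2}\sum_{H'}D_jf_j^2 .$$

By (A.10) and $k=n^{o(1)}$, the last term can be absorbed. The term $k_*\sum_{H'}f_j^2$ is controlled in the same way, since $D_j\ge n^{0.02}$. The hubs are covered by (A.8). For $k\ge12$ no vertex is trapped, and (d) follows.

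*Step 6: trapped vertices.* Let $k\le11$. Follow the path of Lemma A.3(c) from each trapped vertex to its first vertex that is not trapped. Every head on this path is low and has an in-arc, so it is not in $G$. Hence the path avoids the skeleton and ends in $W$.

By Lemma A.3(b), each vertex lies on at most $30^{31}$ of these paths. Thus

$$\sum_{\text{trapped}}f_i^2\le C_1\Bigl\{\mathcal E'(f)+\sum_Wf_i^2\Bigr\}$$

with an absolute constant $C_1$. Together with Step 5, this gives (d) with $c_0=1/(1+2C_1)$. ∎

## Appendix B. Proofs in Section 3: the spectrum

**Idea of the proof.** Eliminating the vertices of $G$ leaves a quadratic form on the hubs, which we compare with a continuum form. Proposition A.5(d) shows that the other vertices create no eigenvalue below $\beta_k$.

Fix a small $\delta>0$ before choosing $\varepsilon$. Constants may now depend on $\delta$ and on $\lim t$. We write $\varepsilon'$ for any quantity that is $O(\varepsilon^{1/4})$ for large $N$.

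### B.1 The continuum forms

For $\psi\in L^2(P)$, put

$$S(\psi)=\sum_QP(Q)K_Q(\psi^2),\qquad V(\psi)=\sum_QP(Q)\,\mathrm{Var}_{K_Q}\psi .$$

Their limits are defined as follows.

- If $t\to0$, let $\mathcal S(\psi)=\|\psi\|^2$, $\mathcal V(\psi)=\langle\psi,(1-e^{-t\mathcal L})\psi\rangle$, $\gamma_j=1-e^{-t\mu_j}$, and $\psi_j=\phi_j$.
- If $t\to t_0>0$, let $\mathcal S(\psi)=\nu(\psi^2)$, $\mathcal V(\psi)=\int\mathrm{Var}_{K_s^{t_0}}\psi\,P(\mathrm ds)$, and $\gamma_j=1-\varsigma_j^2$, with $\psi_j$ from Section 3.3.

In both cases $(\gamma_j,\psi_j)$ are the eigenpairs of $\mathcal V$ relative to $\mathcal S$. Put $\ell_j=\theta\gamma_j$, so that $k\ell_j=(k-1)\gamma_j$.

**Lemma B.1.** *Uniformly in $\psi$, $S(\psi)=(1+O(\varepsilon))\mathcal S(\psi)$ and $V(\psi)=(1+O(\varepsilon))\mathcal V(\psi)$.*

*Proof.* If $t\to t_0>0$, all cells are near each other, and $\mathrm dK_Q/\mathrm dK_s^{t_0}=1+O(\varepsilon)$ for $s\in Q$. Both claims follow, since $\mathrm{Var}_K\psi=\min_cK((\psi-c)^2)$.

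Let $t\to0$, and let $g_Q=\mathrm dK_Q/\mathrm dP$. Then $V$ and $\mathcal V$ are the integrals of $\frac12(\psi(y)-\psi(y'))^2$ under $P\otimes P$ against, respectively,

$$\mathcal J(y,y')=\sum_QP(Q)g_Q(y)g_Q(y')$$

and the heat kernel $p_t$ of Lemma C.4. In normal coordinates $\zeta(s)=(1+o(1))(2\pi)^{d/2}\rho(s)$. So $\sum_QP(Q)g_Q=1+O(\varepsilon)$, which proves the claim for $S$.

The convolution of two Gaussians of variance $t$ is a Gaussian of variance $2t$. With Lemma C.4(a), this gives $\mathcal J\le(1+C\varepsilon)p_t$ everywhere, since $\mathcal J$ vanishes beyond distance $3m_0h$. Integrating only within distance $m_0h/4$ of the midpoint gives $\mathcal J\ge(1-C\varepsilon)p_t$ at geodesic distances up to $m_0h$.

At larger distances, Lemma C.4(b) gives $p_t\le C\varepsilon\,p_{C't}$ for a constant $C'\ge1$. Since $1-e^{-C'x}\le C'(1-e^{-x})$, these distances contribute $O(\varepsilon)\mathcal V(\psi)$. ∎

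**Lemma B.2.** *Let $\gamma_j\le1-\delta$, $g\in\mathrm{span}(\psi_1,\dots,\psi_j)$, and $m\ge1$. Let $B_Q$ be the part of $\mathcal M$ within distance $3mh$ of $s_Q$. Then*

$$\sum_QP(Q)\sup_{B_Q}g^2\le Cm^d\|g\|^2,\qquad\sum_QP(Q)\,h^2\,\mathrm{Lip}(g|_{B_Q})^2\le Cm^d(\gamma_j+h^2)\|g\|^2 .$$

*Proof.* If $t\to t_0>0$, then $h\asymp1$ and $g$ lies in a fixed finite-dimensional space of smooth functions.

If $t\to0$, then $h^2\mu_j\le C\gamma_j$, and elliptic regularity gives $\|g\|_{H^i}^2\le C_i(1+\mu_j)^i\|g\|^2$. The Sobolev inequality on balls gives

$$h^d\sup_{B(y,h)}|U|^2\le C\sum_{i\le d}h^{2i}\|\nabla^iU\|^2_{L^2(B(y,2h))}.$$

Sum this over an $h$-net of points $y$, for $U=g$ and for $U=\nabla g$. The Lipschitz constant on $B_Q$ is at most $C\sup(|\nabla g|+|g|)$ over a ball of radius $Cmh$. Each net point is used by cells of total mass at most $C(mh)^d$. Both bounds follow. ∎

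We now work on the event of Proposition A.5. For $f\in\mathbb R^N$, let $\tilde f=\sum_{j\in H}f_j\mathbf 1_{\mathcal M_j}$, and let $\bar f_i$ be the mean of $f$ over $A_i$. Parts (a) and (b) of the proposition give

$$\sum_{i\in G}\bar f_i^2=N\{(1+\varepsilon')S(\tilde f)-\theta V(\tilde f)\},\qquad\sum_{i\in G}\sum_{j\in A_i}(f_j-\bar f_i)^2=kN(\theta+\varepsilon')V(\tilde f).\tag{B.1}$$

For the second identity, apply them in each cell to $f-\pi_Q(f)$.

### B.2 The lower bound

Let $j\le N$ and $\ell=(1-\delta)\min\{\ell_j,\beta_k/k\}$. For $i\in G$, minimizing over $f_i$ gives

$$\sum_{l\in A_i}(f_i-f_l)^2-k\ell f_i^2\ \ge\ \sum_{l\in A_i}(f_l-\bar f_i)^2-\frac{k\ell}{1-k\ell/|A_i|}\,\bar f_i^2 .$$

Since $k/\beta_k$ is bounded, Proposition A.5(d) gives $k\ell\sum_{i\notin G}f_i^2\le\mathcal E'(f)+\varepsilon'\ell kNS(\tilde f)$. Adding these inequalities and using (B.1), with $S,V$ evaluated at $\tilde f$,

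$$\frac{\mathcal E(f)-k\ell\|f\|^2}{kN}\ \ge\ \frac{\theta V-\ell S}{1-\ell}-\varepsilon'(V+\ell S).$$

Suppose that $\tilde f$ is $\mathcal S$-orthogonal to $\psi_1,\dots,\psi_{j-1}$, which is $j-1$ linear conditions on $f$. Then $V\ge(1-\varepsilon')\gamma_jS$ by Lemma B.1, and the right side is nonnegative for small $\varepsilon$. The min–max principle gives

$$\lambda_j\ge(1-\delta)\,(k\ell_j\wedge\beta_k)\qquad\text{for all }j\le N.\tag{B.2}$$

### B.3 The upper bound

Let $\gamma_j\le1-\delta$ and $\Theta=\gamma_j+h^2$. For a unit vector $c\in\mathbb R^j$, put

$$\psi=\sum_{r\le j}c_r\psi_r,\qquad\psi^+=\sum_{r\le j}\frac{c_r\psi_r}{1-\ell_r},$$

so that $\|\psi^+-\psi\|\le C\gamma_j$. Define a test vector, linear in $c$, by

$$f_i=\psi(s_i)\quad(i\notin G),\qquad f_i=\frac1{|A_i|}\sum_{l\in A_i}\psi^+(s_l)\quad(i\in G).$$

*Step 1: the norm and the skeleton.* For each $g\in\{\psi,\psi^+,\psi^+-\psi\}$, Lemma B.2 shows that the lift of $(g(s_l))_{l\in H}$ is within $C\eta\sqrt\Theta$ of $g$ in $L^2(P)$. By Proposition A.5(a), the vertices outside $G$ form a fraction $O(\sqrt\varepsilon)$ of each cell. So (B.1) and Lemmas B.1 and B.2 give

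$$\frac{\|f\|^2}N=(\mathcal S-\theta\mathcal V)(\psi^+)+\varepsilon'=\sum_r\frac{c_r^2}{1-\ell_r}+\varepsilon',\tag{B.3}$$

$$\frac{\mathcal E(f)-\mathcal E'(f)}{kN}=(\mathcal S-\theta\mathcal V)(\psi^+-\psi)+\theta\mathcal V(\psi)+\varepsilon'\Theta=\sum_r\frac{c_r^2\ell_r}{1-\ell_r}+\varepsilon'\Theta.\tag{B.4}$$

*Step 2: the other edges.* Take an arc with tail in $Q$ and length at most $mh$, where $m\ge m_0$. The values of $f$ at its ends are averages of values of $\psi$ or $\psi^+$ on $B_Q$. Its energy is therefore at most

$$Cm^2h^2\,\mathrm{Lip}(\psi|_{B_Q})^2+C\sup_{B_Q}(\psi^+-\psi)^2 .$$

By Lemma B.2, the sum of these bounds over $Q$, with weights $P(Q)$, is at most $Cm^{d+2}\Theta$. By Proposition A.5(a), only $O(\sqrt\varepsilon)kN_Q$ arcs with tail in $Q$ lie outside the skeleton. Group the arcs longer than $m_0h$ dyadically and use Proposition A.5(c):

$$\frac{\mathcal E'(f)}{kN\Theta}\le C\sqrt\varepsilon\,m_0^{d+2}+C\sum_{m=2^im_0\le C\Lambda^{3/4}}m^{d+2}\bigl(e^{-cm^2}+\Lambda^{-d-2}\bigr)=\varepsilon'.\tag{B.5}$$

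By (B.3), the test vectors span a space of dimension $j$. The min–max principle gives

$$\lambda_j\le k\ell_j+\varepsilon'k(\gamma_j+h^2)\qquad\text{whenever }\gamma_j\le1-\delta.\tag{B.6}$$

### B.4 Proofs of the main results

*Proof of Theorems 3.3(a) and 3.6(a).* If $\gamma_j>1-\delta$, then $k\ell_j\ge(1-\delta)\beta_k$, so $\lambda_j\wedge\beta_k\le(k\ell_j\wedge\beta_k)/(1-\delta)$. For the other $j$, use (B.6) and the boundedness of $k/\beta_k$. When $t\to0$, we have $h^2\le C\gamma_j$ for $j>B$, and $\gamma_B=0$. Combine these bounds with (B.2), and let $N\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. ∎

*Proof of Theorems 3.3(b) and 3.6(b).* Fix $J$ such that $(k\ell_{J+1}\wedge\beta_k)-k\ell_J\ge ckh^2$, and take $\delta$ with $\gamma_J\le1-\delta$. Let $f^{(r)}$ be the test vector of $\psi_r$, multiplied by $\sqrt{(1-\ell_r)/N}$.

By (B.3)–(B.5) and the convergence of the eigenvalues, $f^{(1)},\dots,f^{(J)}$ are orthonormal up to $\varepsilon'$. Their total energy is at most $\sum_{r\le J}\lambda_r+\varepsilon'kh^2$, and $\lambda_{J+1}-\lambda_J\ge ckh^2/2$. Lemma C.5, applied after orthonormalization, shows that each $f^{(r)}$ has squared distance $\varepsilon'$ from $\mathrm{span}(v_1,\dots,v_J)$.

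If $t\to0$, then $\sqrt Nf_i^{(r)}=\phi_r(s_i)+O(m_0h)$ uniformly in $i$. Letting $\varepsilon\to0$ proves Theorem 3.3(b).

In Theorem 3.6(b), use $J=j$ and, if $j>1$, also $J=j-1$. Then $\|v_j-f^{(j)}\|^2=\varepsilon'$ for a suitable sign of $v_j$. Proposition A.5(a) and the identity $K^{t_0}_s(\psi_j)=\varsigma_j\varphi_j(s)$ give

$$N^{-1/2}\sum_if^{(j)}_i\varphi_j(s_i)=\frac{\sum_QP(Q)\varphi_j(s_Q)K_Q(\psi_j)}{\sqrt{1-\ell_j}}+\varepsilon'=\frac{\varsigma_j}{\sqrt{1-\ell_j}}+\varepsilon'.$$

Finally, $1-\ell_j=\{1+(k-1)\varsigma_j^2\}/k$. ∎

*Proof of Corollary 3.4.* By Theorem 3.3(a), with probability tending to one, $F_N(y)$ lies between the numbers of $j$ with $t\mu_j\le(1\pm\delta)y$. Apply Weyl's law $\#\{j:\mu_j\le\mu\}\sim(2\pi)^{-d}\omega_d\mathrm{vol}(\mathcal M)\mu^{d/2}$. ∎

*Proof of Corollary 3.7.* Since $\log n\asymp\log N$, we have $t\to0$ if and only if $\tau=o(\sqrt{\log N})$. Sufficiency is Theorem 3.3.

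Otherwise $t\to t_0>0$ along a subsequence, and Theorem 3.6(a) gives $\lambda_{B+1}\ge\lambda_2\ge ck$ with probability tending to one. Also $\lambda_j\le4k$ for $j\le N/2$, because $\mathrm{Tr}\,L\le2kN$. So $\lambda_j/\lambda_{B+1}\le4/c$ for every fixed $j$, whereas $\mu_j/\mu_{B+1}\to\infty$ as $j\to\infty$.

For isotropic noise, $\tau=\sigma^2\sqrt p\asymp1/(\mathrm{SNR}_N\sqrt p)$. ∎

*Justification of Remark 3.5.* W.o.p. all clean neighbor distances are at most $C\{(k+\Lambda^2)/N\}^{1/d}=o(h)$. By (A.7), the expected fraction of arcs that short is $o(1)$. ∎

## Appendix C. Technical lemmas

**Lemma C.1** (Gaussian tails). *Suppose Assumption 3.1 holds, and fix $m$.*

(a) *Let $X$ be a linear combination, with a unit coefficient vector, of the variables $u(\chi_i)$, $i\le m$, and $w(\chi_i,\chi_j)$, $i<j\le m$. Then $\mathbb P\{X\ge y\}=(1+o(1))\bar\Phi(y)$, uniformly in the coefficients and in $y\le\Lambda$. The same holds, given $z_1,\dots,z_m$, for unit combinations of $u(\chi)$ and the $w(\chi,\chi_j)$.*

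(b) *Given $z_1$ and $z_2$, uniformly in $y_1,y_2$ and up to a negligible error,*
$$\mathbb P\{w(\chi,\chi_1)\ge y_1,\ w(\chi,\chi_2)\ge y_2\}=(1+o(1))\bar\Phi(y_1)\bar\Phi(y_2).$$

*Proof.* The Hanson–Wright inequality [16] gives $\langle z_i,\Gamma z_j\rangle/\tau^2=\mathbf 1\{i=j\}+O(\Lambda^{-4})$ w.o.p. So the pair in (b) is Gaussian with covariance $I_2+O(\Lambda^{-4})$. Its density is $1+o(1)$ times the standard one on $[-\Lambda,\Lambda]^2$, which proves (b).

In (a), diagonalization gives $X=\sum_l\{a_l(g_l^2-1)+b_lg_l\}$ with independent standard normal $g_l$. Here $\max|a_l|\le C\|\Gamma\|/\tau\le C\Lambda^{-5}$ and $\mathrm{Var}\,X=1+O(\Lambda^{-4})$. The cumulant of order $r\ge3$ is

$$2^{r-1}(r-1)!\sum_la_l^r+2^{r-3}r!\sum_lb_l^2a_l^{r-2},$$

which is at most $r!\,(C\Lambda^{-5})^{r-2}$ in absolute value.

By [18, Lemma 2.3], a standardized variable with cumulants bounded by $r!/\Delta^{r-2}$ has upper tail $(1+o(1))\bar\Phi(y)$, uniformly for $0\le y=o(\Delta^{1/3})$ as $\Delta\to\infty$. Apply this to $\pm X/\sqrt{\mathrm{Var}\,X}$ with $\Delta\asymp\Lambda^5$. ∎

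**Lemma C.2** ([6, Theorem 2]). *Let $Z$ be a function of independent variables, and let $\Delta_l$ be its change when the $l$-th variable is resampled. For $m\ge2$, $\|Z-\mathbb EZ\|_{L^m}\le C_m\|\sum_l\Delta_l^2\|_{L^{m/2}}^{1/2}$.*

**Lemma C.3** (Matrix Bernstein, [19, Theorem 1.4]). *Let $X_i$ be independent positive semidefinite matrices of dimension at most $N$, with $\|X_i\|\le r$ and $\|\sum_i\mathbb EX_i\|\le2$. For $0<x\le1$, $\mathbb P\{\|\sum_i(X_i-\mathbb EX_i)\|>x\}\le2Ne^{-cx^2/r}$.*

**Lemma C.4** (Heat kernel, [5, Chapter 2] and [17, Chapter 5]). *Let $p_t$ be the kernel of $e^{-t\mathcal L}$ with respect to $P$. It vanishes between different components. For $y,y'$ at geodesic distance $r$ in one component:*

(a) $p_t(y,y')=(1+o(1))(4\pi t)^{-d/2}e^{-r^2/4t}/\rho(y)$ *as $t\to0$, uniformly for bounded $r/\sqrt t$;*

(b) $C^{-1}t^{-d/2}e^{-Cr^2/t}\le p_t(y,y')\le Ct^{-d/2}e^{-r^2/(Ct)}$ *for $t\le1$.*

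**Lemma C.5** (Ky Fan's inequality with a gap). *Let $U\in\mathbb R^{N\times J}$ have orthonormal columns, and let $\Pi_J$ project onto $\mathrm{span}(v_1,\dots,v_J)$. Then*

$$\mathrm{Tr}(U^\top LU)\ge\sum_{r\le J}\lambda_r+(\lambda_{J+1}-\lambda_J)\|U-\Pi_JU\|_{\mathrm F}^2 .$$

*Proof.* The left side is $\sum_r\lambda_rp_r$ with $p_r=\|U^\top v_r\|^2\in[0,1]$. Moreover, $\sum_{r\le J}(1-p_r)=\sum_{r>J}p_r=\|U-\Pi_JU\|_{\mathrm F}^2$. ∎
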